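\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\shift}{\mathrm{shift}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\e}{\mathbf{e}}

\title{The Memory Needed to Recalibrate an Online Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online recalibrator must turn the forecasts of a given model into forecasts with calibration error at most $\eps$, while raising the model's average score by at most $\delta$. Either goal alone takes at most logarithmic memory. Known algorithms for both together store about $\max\{\eps^{-1},\delta^{-1/2}\}$ numbers. We determine the number of bits required, up to a factor $O(\log(1/\eps))$, for every Lipschitz, strongly proper scoring rule. Apart from a necessary additive term $\log(1/\delta)$, it is $\min\{\eps^{-1},\delta^{-1/2}\}$ when the data are fixed in advance, $\min\{\eps^{-2},\delta^{-1/2}\}$ when they may depend on past forecasts, and $\delta^{-1/2}$ when they may depend on the recalibrator's state. The algorithms solve a two-dimensional approachability game, in which correcting a small random part of the model's errors pays for rounding away the rest.
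\end{abstract}

\section{Introduction}

\citet{KE} introduced the problem of making an online predictor calibrated without making it less accurate. Their algorithm runs $m$ calibration procedures on a grid of $m$ probabilities. \citet{OKS} interpreted this as an approachability game in about $m^2$ dimensions and showed that $m+2$ dimensions suffice. They used the smaller game to obtain faster convergence, and \citet{HTY} have since improved the rate further.

The dimension of the game is also the number of quantities that the algorithm carries from one round to the next. In this paper we ask how far the reduction from $m^2$ to $m+2$ can be continued: how much must a recalibrator remember?

\subsection{Motivation}

\paragraph{Two goals that are cheap separately}
A forecaster that only wants to preserve accuracy can repeat the model's prediction and store nothing. A forecaster that only wants to be calibrated can store one moving average of the outcomes and round it at random \citep{MSA,KF}. Any large memory requirement must come from the conflict between the two goals.

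\paragraph{Why a table might be unnecessary}
Suppose a weather model is too low whenever it says $30$ percent, too high whenever it says $31$ percent, and so on in an irregular pattern. One remedy is a table of corrections, which costs memory. Another is to merge nearby forecasts so that the errors cancel, which costs accuracy. But every correction also \emph{gains} accuracy, so a few corrections may pay for a great deal of merging. Whether this works depends on whether the environment can find out which forecasts are being corrected.

\subsection{Problem formulation}

Fix a proper scoring rule $S$, viewed as a loss. A forecaster with \emph{$s$ bits of memory} has at most $2^s$ states and a fixed initial state $z_1$. Round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item An adversary chooses a hint $q_t\in[0,1]$, which is the model's prediction, and a label $y_t\in\{0,1\}$. It reveals $q_t$.
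\item The forecaster tosses fresh coins and predicts $p_t\in[0,1]$ as a function of $t$, $z_t$, $q_t$ and these coins.
\item The label is revealed. The next state $z_{t+1}$ is a function of the same data and $y_t$.
\end{enumerate}
Computation within a round is free. The calibration error and average regret are
\[
\Cal=\frac1T\sum_{p\in[0,1]}\Big|\sum_{t:\,p_t=p}(y_t-p)\Big|,
\qquad
\Reg=\frac1T\sum_{t=1}^T\big(S(p_t,y_t)-S(q_t,y_t)\big).
\]
The adversary knows the algorithm and may randomize. We consider three classes.
\begin{itemize}
\item An \emph{oblivious} adversary fixes all hints and labels in advance.
\item An \emph{adaptive} adversary sees past predictions, as in \citet{HTY}.
\item A \emph{white-box} adversary also sees past coin tosses, and hence the state. The hint oracle of \citet{OKS} is allowed this knowledge.
\end{itemize}
For a given class, $\Mem(\eps,\delta)$ is the least $s$ for which, at some horizon $T\ge1$, an $s$-bit forecaster has $\E\Cal\le\eps$ and $\E\Reg\le\delta$ against every adversary in the class.

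\subsection{Our results}

We assume that $S$ is \emph{regular}, meaning Lipschitz and strongly proper (Definition~\ref{def:regular}). The Brier and spherical scores are examples.

\begin{theorem}\label{thm:main}
For every regular $S$ there are constants $c,C>0$ such that, for all $0<\eps,\delta\le c$,
\[
c\Big(m+\log\frac1\delta\Big)\;\le\;\Mem(\eps,\delta)\;\le\;C\Big(m+\log\frac1\delta\Big)\log\frac1\eps,
\]
where $m$ is given by the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
Adversary & oblivious & adaptive & white-box\\
\midrule
$m$ & $\min\{\eps^{-1},\delta^{-1/2}\}$ & $\min\{\eps^{-2},\delta^{-1/2}\}$ & $\delta^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The algorithm of \citet{OKS} needs a grid of order $\max\{\eps^{-1},\delta^{-1/2}\}$ to reach these targets. Ignoring logarithms, the theorem has the following consequences.
\begin{itemize}
\item On a fixed sequence, the maximum can be replaced by a minimum.
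\item For the target $\delta=\eps$ of \citet{KE}, the memory falls from $\eps^{-1}$ to $\eps^{-1/2}$ against every adversary.
\item For $\delta\le\eps^2$, no algorithm can improve on that grid size against a white-box adversary.
\item The three classes are different. At $\delta=\eps^6$ they require $\eps^{-1}$, $\eps^{-2}$ and $\eps^{-3}$ bits.
\end{itemize}
For a fixed small $\eps$ the bounds match up to constants. Recalibration then takes $\Theta(\log(1/\delta))$ bits if the state is private and $\Theta(\delta^{-1/2})$ bits if it is public.

The lower bounds hold at every horizon. The algorithms work at all horizons beyond a polynomial in $1/\eps$ and $1/\delta$. This polynomial is larger than what is needed with unrestricted memory. We do not determine the best horizon for a given memory, or whether the factor $\log(1/\eps)$ is necessary.

\subsection{Comparison to prior work}

\paragraph{Online recalibration}
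\citet{KE}, \citet{OKS} and \citet{HTY} study the number of rounds. The last of these papers shows that $\Theta(\eps^{-3})$ rounds are optimal for the Brier score when $\delta=\eps^2$, using an approachability method that weights the two objectives unequally. All three keep at least one statistic for each point of a prediction grid, and we know of no earlier memory lower bound for the problem. We use the idea of one calibrator per hint bucket from \citet{KE}, and the idea of a joint halfspace condition for calibration and regret from \citet{OKS}. Our lower bounds share a step with that of \citet{HTY}, which follows \citet{CLNR}: small regret forces predictions to stay near the hints. Their hints are true probabilities. Ours are biased, and the work lies in showing that a small forecaster cannot profit from the bias.

\paragraph{Calibeating}
\citet{FH23} showed that a forecaster's miscalibration can be converted into a gain in score by correcting each forecast value separately. \citet{CHJL} and \citet{HTY} sharpen this and combine it with calibration. We collect only a small random fraction of this gain.

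\paragraph{Calibration with bounded memory}
\citet{MSA} proved that a moving average is weakly calibrated on binary sequences, and \citet{KF} pass from weak calibration to calibration by random rounding. Our urns in Section~\ref{sec:oracles} are a finite-state version of this combination. \citet{FH18} obtain smooth calibration with finite recall. \citet{LS} show that finite automata can approximately approach any approachable convex set. None of these papers involves hints.

\paragraph{Memory in online learning}
Memory bounds for the experts problem were developed by \citet{SWXZ}, \citet{PZ} and \citet{PR}, and they too depend on what the adversary sees. Two ideas below have counterparts in \citet{PR}: the learner uses each secretly trained estimate only once, and the adversary penalizes the learner's recent actions. Our white-box lower bound is similar in spirit to a counting argument of \citet{PZ}. The white-box model for data streams is due to \citet{ABJ}. In these learning problems the benchmark is hard to store. In ours it is handed to the forecaster in every round.

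\section{Background}

\subsection{Calibration}

Write $\e_p$ for the unit vector indexed by $p$, so that $T\cdot\Cal=\|\sum_t(y_t-p_t)\e_{p_t}\|_1$. This quantity is subadditive over any partition of the rounds, and altering one prediction changes it by at most $2$. Also,
\begin{equation}\label{eq:test}
T\cdot\Cal\ge\sum_t f(p_t)(y_t-p_t)\qquad\text{for every } f:[0,1]\to[-1,1].
\end{equation}

\subsection{Proper Scoring Rules and Rounding}

Let $g(p)=S(p,0)-S(p,1)$, and extend $S$ to $y\in[0,1]$ by $S(p,y)=S(p,0)-yg(p)$. The rule is \emph{proper} if $S(y,y)\le S(p,y)$ for all $p,y$. Put $r(p,q,y)=S(p,y)-S(q,y)$.

\begin{definition}\label{def:regular}
A proper scoring rule is \emph{regular} if the difference quotients of $g$ lie between two positive constants.
\end{definition}

Scaling $S$ only scales $\delta$, so we assume that these quotients lie in $[1,L]$. From now on $c$, $C$ and all implicit constants depend only on $L$. Let $h$ be the inverse of $g$, extended by $0$ below $g(0)$ and by $1$ above $g(1)$. Define $\shift(q,\Delta)=h(g(q)+\Delta)$. The next lemma is a form of the representation of \citet{Savage}, and is proved in the appendix.

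\begin{lemma}\label{lem:score}
Let $p,q,y\in[0,1]$ and $\Delta=g(p)-g(q)$. Then $|r(p,q,y)|\le L$ and
\[
\frac{\Delta^2}{2L}-\Delta(y-q)\;\le\; r(p,q,y)\;\le\;\frac{\Delta^2}{2}-\Delta(y-q).
\]
The upper bound also holds for any real $\Delta$ if $p=\shift(q,\Delta)$.
\end{lemma}

Let $G_k=\{0,1/k,\dots,1\}$. Let $\Round_k(q)$ be a random endpoint of the grid interval containing $q$, chosen so that $\E\, g(\Round_k(q))=g(q)$. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:round}
\E\, r(\Round_k(q),q,y)\le \frac{L^2}{8k^2}.
\end{equation}

\subsection{Three Standard Inequalities}

Let $\clip_I$ be the projection onto an interval $I$. Suppose $x_{j+1}=\clip_I(x_j+\eta\rho_j)$ with $|\rho_j|\le1$. The regret bound for online gradient descent \citep{Z} states that
\begin{equation}\label{eq:ogd}
\sum_{j=1}^J(x^*-x_j)\rho_j\le\frac{(x^*-x_1)^2}{2\eta}+\frac{\eta J}{2}\qquad\text{for all }x^*\in I.
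\end{equation}
If $D_1,\dots,D_N$ are martingale differences in $\mathbb R^d$ with $\|D_t\|_2\le2$, orthogonality and Cauchy--Schwarz give
\begin{equation}\label{eq:mart}
\E\Big\|\sum_t D_t\Big\|_1\le2\sqrt{dN}.
\end{equation}
Finally, let $\sigma$ be uniform on $\{\pm1\}^k$ and let $u$ be any bounded random vector in $\mathbb R^k$. With mutual information in nats,
\begin{equation}\label{eq:info}
\E\langle\sigma,u\rangle\le\sqrt{2\,I(\sigma;u)\,\E\|u\|_2^2}
\end{equation}
\citep[cf.][]{RZ}. Indeed, $\exp(\theta\langle\sigma,u\rangle-\theta^2\|u\|_2^2/2)$ has mean at most $1$ under the product of the marginals. The Donsker--Varadhan inequality gives $\theta\E\langle\sigma,u\rangle-\theta^2\E\|u\|_2^2/2\le I(\sigma;u)$, and we optimize $\theta$.

\section{Small-Memory Recalibration via Approachability}

\subsection{Reduction}

Fix integers $n\ge2$ and $H\ge1$, which will be of order $1/\eps$ and $1/\delta$. Divide time into blocks of length
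\[
N=(\lceil\sqrt H\rceil+1)\,n^4 .
\]
We regard a block as one move of a game whose payoff is the pair $(\Cal,\Reg)$, computed on that block alone. The payoff has two dimensions, so nearly all of the memory goes into making a move.

\begin{definition}
For $\lambda\in\{0,1,\dots,H\}$, a \emph{halfspace oracle with slope $\lambda$ and constant $C_0$} is an $N$-round forecaster that satisfies
\begin{equation}\label{eq:half}
\E[\,n\Cal+\lambda\Reg\,]\le C_0
\end{equation}
against every adversary in the class under consideration.
\end{definition}

\subsection{Proof of Approachability}\label{sec:oracles}

\begin{theorem}\label{thm:oracle}
There is a constant $C_0=C_0(L)$ such that every slope $\lambda\in\{0,\dots,H\}$ has a halfspace oracle with constant $C_0$ that uses
\begin{enumerate}
\item[(a)] $O(\sqrt H\log n)$ bits against white-box adversaries;
\item[(b)] $O(\min\{n,\sqrt H\}\log n+\log H)$ bits against oblivious adversaries;
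\item[(c)] $O((\min\{n^2,\sqrt H\}+\log H)\log n)$ bits against adaptive adversaries.
\end{enumerate}
\end{theorem}

Each oracle sets $k=\max\{1,\lceil\sqrt\lambda\rceil\}$ and starts round $t$ by drawing $a_t=\Round_k(q_t)$. Note that $N\ge(k+1)n^4$. We call round $t$ a \emph{visit} to $a_t$. For $a\in G_k$, let $N_a$ be the number of visits to $a$ in the block, and put
\[
Z_a=\sum_{t:\,a_t=a}(y_t-a),\qquad \kappa=\frac1N\,\E\sum_{a\in G_k}|Z_a|.
\]
Thus $\kappa$ is the expected calibration error of the rounded hints.

Here is the idea. By \eqref{eq:round}, predicting $a_t$ would satisfy \eqref{eq:half} except for a term $n\kappa$. Correcting every grid point gains about $\kappa/n$ per round. To cancel $n\kappa$ it is enough to collect a fraction $n^2/\lambda$ of this gain, which means watching about $n^2/k$ grid points. A finer grid therefore needs \emph{less} memory, and $\min\{k,n^2/k\}\le n$. Against an adaptive adversary we use each correction only once, after up to $n^2$ observations, and the count becomes $\min\{k,n^4/k\}\le n^2$.

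\paragraph{Urns}
The \emph{urn} of $a\in G_k$ is a number in $G_{n^2}$, initially $0$. In round $t$, let $x_t$ be the value of the urn of $a_t$. It proposes the prediction $v_t=\Round_n(x_t)$. After $y_t$ is revealed, it draws $Y_t\sim\mathrm{Bernoulli}(x_t)$ with a fresh coin and moves to $x_t+(y_t-Y_t)/n^2$, which is again in $G_{n^2}$. The other urns do not move. Each urn takes $O(\log n)$ bits.

\begin{lemma}\label{lem:urn}
Run all $k+1$ urns for $N$ rounds against a white-box adversary. For every fixed $A\subseteq G_k$,
\begin{align}
\frac1N\,\E\Big\|\sum_{t:\,a_t\in A}(y_t-v_t)\e_{v_t}\Big\|_1&\le\frac Cn,\label{eq:urncal}\\
\frac1N\,\E\sum_{t=1}^N r(v_t,a_t,y_t)&\le\frac C{n^2}-\frac\kappa n.\label{eq:urnreg}
\end{align}
\end{lemma}

Both bounds come from the fact that $\sum f(x_t)(y_t-Y_t)$ nearly telescopes when $f$ is Lipschitz. The proof is in the appendix.

\paragraph{Probes}
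Let $\rho_{a,j}$ be the value of $y_t-a$ at the $j$th visit to $a$. For $i\le j<i+n^2$ define
\[
\Delta_{a,i,i}=0,\qquad \Delta_{a,i,j+1}=\clip_{[-1/n,\,1/n]}\big(\Delta_{a,i,j}+\rho_{a,j}/n^2\big).
\]
At the $i$th visit to $a$, before predicting, the \emph{probe forecaster} launches each of the probes $(a,i,j)$ with $i\le j<i+n^2$ independently with probability $1/\lambda$. A launched probe follows the recursion until the $j$th visit to $a$. At that visit it \emph{fires} the value $\Delta_{a,i,j}$ and is erased. The prediction in round $t$ is $\shift(a_t,\Delta_t)$, where $\Delta_t$ is the sum of the values fired in that round.

\begin{lemma}\label{lem:probe}
Let $\lambda>n^4$. With a suitable cap on the number of stored probes, the probe forecaster uses $O((n^2+\log H)\log n)$ bits and has $\E[n\Cal+\lambda\Reg]\le C$ against adaptive adversaries.
\end{lemma}

A probe has no visible effect until it fires, and after that there is nothing left to attack. The proof is again in the appendix.

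\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\pi=1$ if $\lambda\le n^2$, and $\pi=n^2/\lambda$ otherwise.

(a) Run all the urns, using $O(k\log n)$ bits. In each round draw a fresh $J_t\sim\mathrm{Bernoulli}(\pi)$. Predict $v_t$ if $J_t=1$ and $a_t$ otherwise. By \eqref{eq:round} and \eqref{eq:urnreg},
\begin{equation}\label{eq:oraclereg}
\E\Reg\le\frac{L^2}{8k^2}+\pi\Big(\frac C{n^2}-\frac\kappa n\Big).
\end{equation}
The vector $(y_t-p_t)\e_{p_t}$ equals $\pi(y_t-v_t)\e_{v_t}+(1-\pi)(y_t-a_t)\e_{a_t}$ plus a martingale difference of norm at most $2$. The dimension is at most $k+n+2\le N/n^2$. So \eqref{eq:mart} and \eqref{eq:urncal} give $\E\Cal\le C/n+(1-\pi)\kappa$. Since $\lambda\le k^2$ and $\lambda\pi\le n^2$,
\[
\E[n\Cal+\lambda\Reg]\le C+\big(n(1-\pi)-\lambda\pi/n\big)\kappa .
\]
The coefficient of $\kappa$ is nonpositive for both values of $\pi$.

(b) If $\lambda\le n^2$, use (a), for which $k=O(\min\{n,\sqrt H\})$. Otherwise $n<\sqrt H$, $k+1\ge n+2$, and
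\[
\pi(k+1)\le n^2(\sqrt\lambda+2)/\lambda\le n+2.
\]
At the start of the block, with probability $\pi(k+1)/(n+2)$, let $A$ be a uniformly random set of $n+2$ cyclically consecutive points of $G_k$. With the remaining probability let $A=\emptyset$. Each point lies in $A$ with probability $\pi$. Keep only the urns of $A$, and predict $v_t$ if $a_t\in A$ and $a_t$ otherwise. This takes $O(n\log n+\log k)$ bits.

For the analysis, imagine running the other urns as well. Because the adversary is oblivious, the sequence $(a_t,v_t,y_t)_t$ is independent of $A$. Hence \eqref{eq:oraclereg} still holds, and it gives $\lambda\E\Reg\le C-n\kappa$. Subadditivity and \eqref{eq:urncal} give $n\E\Cal\le C+n\kappa$. Adding these proves \eqref{eq:half}.

(c) If $\lambda\le n^4$, use (a), for which $k=O(\min\{n^2,\sqrt H\})$. Otherwise $n^2<\sqrt H$, and we use Lemma~\ref{lem:probe}.
\end{proof}

\subsection{The Algorithm via Online Linear Optimization}

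It remains to choose the slopes. We do this by gradient ascent, as in the reduction of \citet{ABH}. The following theorem gives the upper bounds in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Let $\eps,\delta\le1/2$, $n=\lceil(C_0+2L)/\eps\rceil$ and $H=\lceil(C_0+2L)/\delta\rceil$. For each class of adversaries there is a forecaster with $\E\Cal\le\eps$ and $\E\Reg\le\delta$ at every horizon $T\ge N(H^2+n)$. It uses $O(\log n+\log H)$ bits in addition to those in Theorem~\ref{thm:oracle}.
\end{theorem}

\paragraph{The algorithm}
Set $\lambda_1=0$. In block $b=1,2,\dots$, do the following.
\begin{enumerate}
\item Predict with a fresh copy of the halfspace oracle of slope $\lambda_b$.
\item Maintain a sign by reservoir sampling \citep{V}. At the end of the $j$th round of the block, with probability $1/j$, overwrite it with a fresh random sign whose mean is that round's value of $r(p_t,q_t,y_t)/L$.
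\item Let $\xi_b$ be the final sign, and set $\lambda_{b+1}=\clip_{[0,H]}(\lambda_b+\xi_b)$.
\end{enumerate}

\begin{proof}
The additional state is $\lambda_b$, the sign, and the position within the block. Let $\Cal_b$ and $\Reg_b$ refer to block $b$. Conditional on the earlier blocks, the adversary in block $b$ belongs to the same class, so $\E[n\Cal_b+\lambda_b\Reg_b]\le C_0$.

After $j$ rounds of a block, consider $jL$ times the stored sign, minus the total regret of those rounds. This is a martingale started at $0$, even when the adversary sees the sign. Hence $L\xi_b$ and $\Reg_b$ have the same mean conditional on the earlier blocks.

Let $B=\lfloor T/N\rfloor\ge H^2+n$. For $\lambda^*\in\{0,H\}$, inequality \eqref{eq:ogd} gives $\sum_{b\le B}(\lambda^*-\lambda_b)\xi_b\le(H^2+B)/2\le B$. Therefore
\[
\frac1B\sum_{b\le B}\E[n\Cal_b+\lambda^*\Reg_b]\le C_0+L.
\]
With $\lambda^*=0$, this bounds the average of $\E\Cal_b$ by $(C_0+L)/n$. With $\lambda^*=H$, it bounds the average of $\E\Reg_b$ by $(C_0+L)/H$, since $\Cal_b\ge0$. An incomplete last block adds at most $1/B\le1/n$ to the calibration error and $L/B\le L/H$ to the regret. Subadditivity of the calibration error completes the proof.
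\end{proof}

\section{Memory Lower Bounds}

The following theorem gives the lower bounds in Theorem~\ref{thm:main}. Part (c) applies to all three classes, since each contains the oblivious adversaries.

\begin{theorem}\label{thm:lower}
Let $\eps,\delta$ be sufficiently small in terms of $L$. Suppose an $s$-bit forecaster has $\E\Cal\le\eps$ and $\E\Reg\le\delta$ at some horizon $T$, against every adversary in a class. Then
\begin{enumerate}
\item[(a)] $s\ge c\min\{\eps^{-1},\delta^{-1/2}\}$ for the oblivious class;
\item[(b)] $s\ge c\,\delta^{-1/2}$ for the white-box class;
\item[(c)] $2^s\ge c\,\delta^{-1/2}$ for the oblivious class;
\item[(d)] $s\ge c\min\{\eps^{-2},\delta^{-1/2}\}$ for the adaptive class.
\end{enumerate}
\end{theorem}

All four adversaries have the same form, with parameters $k\ge1$ and $0<\gamma\le1/6$. Divide $[1/3,2/3]$ into $k$ equal cells, and draw $\sigma$ uniformly from $\{\pm1\}^k$ once. In round $t$, the adversary first chooses a vector $u_t\in[-1,1]^k$. It then draws a uniformly random cell $i_t$, takes $q_t$ to be its center, and draws
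\[
y_t\sim\mathrm{Bernoulli}(q_t+b_t),\qquad b_t=\gamma\,(\sigma_{i_t}-u_{t,i_t}).
\]
The signs $\sigma$ make the hints persistently miscalibrated. The role of $u_t$ is to keep the forecaster from gaining by this.

In this section let $\Delta_t=g(p_t)-g(q_t)$ and $V=\frac1T\sum_t\E\Delta_t^2$. Given $\sigma$, the past and $i_t$, the label $y_t$ is independent of $p_t$. So Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:lowreg}
\delta\ge\frac V{2L}-\frac1T\sum_t\E[b_t\Delta_t].
\end{equation}
If $u_t$ says little about $\sigma$, then a calibrated forecaster has to move away from the hints.

\begin{lemma}\label{lem:move}
If $I(\sigma;u_t)\le k/8$ for every $t$, then $\eps\ge\gamma/2-(24k\gamma+1)\sqrt V$.
\end{lemma}

\begin{proof}
By \eqref{eq:info}, $\E\langle\sigma,u_t\rangle\le k/2$, so $\E[\sigma_{i_t}b_t]\ge\gamma/2$. Let $f$ equal $\sigma_i$ on cell $i$ and $0$ outside the cells. A cell has half-width $1/(6k)$, so $|f(p_t)-\sigma_{i_t}|\le12k|p_t-q_t|$. Since $|b_t|\le2\gamma$,
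\[
\E[f(p_t)(y_t-p_t)]=\E[f(p_t)(b_t+q_t-p_t)]\ge\frac\gamma2-(24k\gamma+1)\,\E|p_t-q_t|.
\]
Average over $t$, and use \eqref{eq:test}, the bound $|p_t-q_t|\le|\Delta_t|$, and Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a state $z$, let $d_t(z)\in\mathbb R^k$ have as its $i$th coordinate the mean of $\Delta_t$ over the coins of round $t$, when $z_t=z$ and $i_t=i$. Then
\begin{equation}\label{eq:gain}
\E[b_t\Delta_t]=\frac\gamma k\,\E\langle\sigma-u_t,d_t(z_t)\rangle,
\qquad \E\|d_t(z_t)\|_2^2\le k\,\E\Delta_t^2 .
\end{equation}
Any function of $z_t$ has mutual information at most $s$ with $\sigma$. We take $\sign(0)=1$.

\medskip
(a) Take $u_t=0$ and $\gamma=1/(6k)$, so that the rounds are i.i.d.\ given $\sigma$. By \eqref{eq:gain}, \eqref{eq:info} and concavity of the square root,
\[
\frac1T\sum_t\E[b_t\Delta_t]\le\gamma\sqrt{\frac{2sV}{k}}\le\frac V{4L}+\frac{2L\gamma^2s}{k}.
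\]
Thus \eqref{eq:lowreg} gives $V\le4L\delta+8L^2\gamma^2s/k$, and Lemma~\ref{lem:move} gives
\[
\eps\ge\gamma/2-10\sqrt{L\delta}-15L\gamma\sqrt{s/k}.
\]
Choose $k=\lfloor c\min\{\eps^{-1},\delta^{-1/2}\}\rfloor$ with $c$ small enough that $\eps+10\sqrt{L\delta}\le\gamma/4$. Then $s\ge k/(60L)^2$.

\medskip
(b) Take $\gamma=1/6$, $k=\lfloor1/(200\sqrt{L\delta})\rfloor$, and $u_t=\sign(d_t(z_t))$ coordinatewise. Every term of the inner product in \eqref{eq:gain} is nonpositive, so $V\le2L\delta$. If $s\le k/8$, Lemma~\ref{lem:move} applies and gives
\[
\eps\ge\frac1{12}-5k\sqrt{2L\delta}>\frac1{24}.
\]
This is false for small $\eps$, so $s>k/8$.

\medskip
(c) Keep $\gamma$ and $k$ from (b). Let $\bar d_t$ be the mean of $d_t(z_t)$ over the forecaster's coins when it is run on the fixed input $(q_1,y_1),\dots,(q_{t-1},y_{t-1})$. Take $u_t=\sign(\bar d_t)$. This depends only on the earlier inputs, so the adversary is oblivious. Conditioning on $\sigma$ and those inputs replaces $d_t(z_t)$ by $\bar d_t$ in the first identity of \eqref{eq:gain}. Again $V\le2L\delta$.

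The vector $\bar d_t$ lies in the span of the vectors $d_t(z)$, a fixed subspace of dimension at most $D=2^s$. The sign patterns of such a subspace form a class of VC dimension at most $D$. If $D\le k/50$, the Sauer--Shelah lemma bounds their number by $(ek/D)^D$, so
\[
I(\sigma;u_t)\le D\ln\frac{ek}D\le\frac{k\ln(50e)}{50}\le\frac k8 .
\]
This gives the same contradiction as in (b). Hence $2^s>k/50$.

\medskip
(d) The adversary cannot see the state, so it leans against the forecaster's recent corrections instead. Set
\[
k=\lfloor c\min\{\eps^{-2},\delta^{-1/2}\}\rfloor,\qquad
\gamma=\frac1{100\sqrt{Lk}},\qquad
P=\Big\lfloor\frac{k}{288\gamma^2}\Big\rfloor\ge\frac k{576\gamma^2},
\]
with $c$ small enough that $\gamma>4\eps$ and $k\sqrt{L\delta}\le1/400$. For small $\eps,\delta$ we also have $k\gamma\ge1$. We may assume that $P$ divides $T$: running the forecaster $P$ times in succession preserves both guarantees, and costs no memory because its rules may depend on $t$.

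Divide time into epochs of length $P$. Let $X_{t,i}$ be the sum of $\Delta_\tau$ over the earlier rounds $\tau$ of the current epoch with $i_\tau=i$. The adversary can compute this from the predictions. Put
\[
\psi(x)=\gamma\,\clip_{[-1,1]}\Big(\frac{x}{2L\gamma}\Big),\qquad u_{t,i}=\psi(X_{t,i})/\gamma .
\]

\emph{The forecaster gains little in an epoch.} Let $\Psi(x)=\int_0^x\psi$ and $\Phi(X)=\sum_i(\Psi(X_i)-\gamma\sigma_iX_i)$. We have $\Psi(x)\ge\gamma|x|-L\gamma^2$, so $\Phi\ge-kL\gamma^2$, while $\Phi(0)=0$. Since $\psi$ is $1/(2L)$-Lipschitz, adding $\Delta_t$ to $X_{t,i_t}$ increases $\Phi$ by at most $-b_t\Delta_t+\Delta_t^2/(4L)$. Summing over an epoch gives
\[
\sum_t b_t\Delta_t\le\frac1{4L}\sum_t\Delta_t^2+kL\gamma^2 .
\]
By \eqref{eq:lowreg}, $V\le4L\delta+4L^2k\gamma^2/P$, and therefore
\begin{equation}\label{eq:V}
\sqrt V\le2\sqrt{L\delta}+48L\gamma^2\le\frac1{100k}.
\end{equation}

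\emph{The forecaster learns little in an epoch.} Let $W_t$ consist of the state at the start of the current epoch, together with the cells, coins and labels of the epoch's earlier rounds. It determines $u_t$. We bound $I(\sigma;W_t)$ by the chain rule. The starting state contributes at most $s$. The cell and coins of a round are independent of $\sigma$ and of the past, so they contribute nothing. Given $\sigma$, $W_\tau$, and the cell and coins of round $\tau$, the label $y_\tau$ has law $\mathrm{Bernoulli}(q_\tau+b_\tau)$. It therefore contributes at most
\[
\E\,\mathrm{KL}\big(\mathrm{Bernoulli}(q_\tau+b_\tau)\,\big\|\,\mathrm{Bernoulli}(q_\tau)\big)
\le\E\frac{b_\tau^2}{q_\tau(1-q_\tau)}\le18\gamma^2 .
\]
Hence $I(\sigma;u_t)\le s+18\gamma^2P\le s+k/16$.

If $s\le k/16$, then Lemma~\ref{lem:move}, \eqref{eq:V} and $k\gamma\ge1$ give $\eps\ge\gamma/2-25k\gamma\sqrt V\ge\gamma/4$. This contradicts $\gamma>4\eps$, so $s>k/16$.
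\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:score}}

Properness at $q$ and at $p$ gives
\[
q\,(g(p)-g(q))\le S(p,0)-S(q,0)\le p\,(g(p)-g(q)).
\]
So $u\mapsto S(h(u),0)$ has derivative $h(u)$ on $[g(0),g(1)]$, and
\[
r(p,q,y)=\int_{g(q)}^{g(q)+\Delta}(h(u)-y)\,du .
\]
The integrand has absolute value at most $1$, and $|\Delta|\le L$. On this interval the difference quotients of $h$ lie in $[1/L,1]$, and $h(g(q))=q$. This gives both inequalities.

Now suppose that $g(q)+\Delta$ lies outside $[g(0),g(1)]$ and $p=\shift(q,\Delta)$. The part of the integral outside the interval equals its length times $1-y$ (above) or times $y$ (below). So the integral is at least $r(p,q,y)$. The extended $h$ is still $1$-Lipschitz, and the upper bound follows as before. \qed

\subsection{Proof of Lemma~\ref{lem:urn}}

Let $f:[0,1]\to[-B,B]$ be $\Lambda$-Lipschitz, with antiderivative $F$. Then $F(x')-F(x)\ge f(x)(x'-x)-\Lambda(x'-x)^2/2$. Sum this over the moves of the urn of $a$. Since $F$ varies by at most $B$ on $[0,1]$,
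\begin{equation}\label{eq:tele}
\sum_{t:\,a_t=a}f(x_t)(y_t-Y_t)\le Bn^2+\frac{\Lambda N_a}{2n^2}.
\end{equation}
This holds on every sample path, simultaneously for all such $f$.

\paragraph{Calibration}
Let $w(x)=\E\,\e_{\Round_n(x)}$. For $\phi\in[-1,1]^{G_n}$, the function $x\mapsto\langle\phi,w(x)\rangle$ is bounded by $1$. On each grid interval it is affine in $g(x)$ with slope at most $2n$ in absolute value, so it is $2Ln$-Lipschitz. Summing \eqref{eq:tele} over $a\in A$ and maximizing over $\phi$ gives
\[
\Big\|\sum_{t:\,a_t\in A}(y_t-Y_t)w(x_t)\Big\|_1\le(k+1)n^2+\frac{LN}n\le\frac{(L+1)N}n .
\]
The vectors $\mathbf 1[a_t\in A]\big((y_t-x_t)\e_{v_t}-(y_t-Y_t)w(x_t)\big)$ are martingale differences, because $y_t$ and $a_t$ are chosen before the coins for $v_t$ and $Y_t$ are tossed. By \eqref{eq:mart}, their sum has expected $\ell_1$ norm at most $2\sqrt{(n+1)N}\le2N/n$. Finally, replacing $y_t-x_t$ by $y_t-v_t$ costs at most $1/n$ per round. This proves \eqref{eq:urncal}.

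\paragraph{Regret}
For $a\in G_k$ and $\tau\in\{\pm1\}$, let $a^\tau=\shift(a,\tau/n)$ and $f_{a,\tau}(x)=g(a^\tau)-g(x)$. This function is $L$-Lipschitz and bounded by $L$. The two sides of Lemma~\ref{lem:score} give
\[
r(x,a,y)=-r(a^\tau,x,y)+r(a^\tau,a,y)\le f_{a,\tau}(x)(y-x)+\frac1{2n^2}-\frac{\tau(y-a)}n .
\]
Let $M_{a,\tau}=\sum_{t:\,a_t=a}f_{a,\tau}(x_t)(Y_t-x_t)$. This is a sum of martingale differences, so $\E M_{a,\tau}^2\le L^2\,\E N_a$. Sum the last display over the visits to $a$, apply \eqref{eq:tele}, and choose $\tau=\sign(Z_a)$. On every sample path,
\[
\sum_{t:\,a_t=a}r(x_t,a,y_t)\le Ln^2+\frac{(L+1)N_a}{2n^2}+|M_{a,1}|+|M_{a,-1}|-\frac{|Z_a|}n .
\]
Now sum over $a$ and take expectations. We have $(k+1)n^2\le N/n^2$ and
\[
\sum_{a,\tau}\E|M_{a,\tau}|\le2L\sqrt{(k+1)N}\le 2LN/n^2 .
\]
Adding $\E\,r(v_t,x_t,y_t)\le L^2/(8n^2)$ for each round, from \eqref{eq:round}, proves \eqref{eq:urnreg}. \qed

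\subsection{Proof of Lemma~\ref{lem:probe}}

We first analyze the forecaster without a cap. Attach to each triple $(a,i,j)$ with $i\le j<i+n^2$ an independent $\mathrm{Bernoulli}(1/\lambda)$ bit, which says whether that probe is launched. Call the bit \emph{due} in the round of the $j$th visit to $a$. A bit enters the computation of a prediction only in the round in which it is due.

Let $\mathcal F_t$ be generated by the adversary's randomness, the rounding coins of rounds $1,\dots,t$, and the bits due before round $t$. Since the adversary sees only predictions, $\mathcal F_t$ determines $(q_\tau,y_\tau,a_\tau)$ for all $\tau\le t$. In particular, it determines which bits are due in round $t$, and the values those probes would fire. By induction on $t$, the bits not due before round $t$ are still independent $\mathrm{Bernoulli}(1/\lambda)$ variables conditional on $\mathcal F_t$.

\paragraph{Regret}
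Suppose round $t$ is the $j$th visit to $a$. At most $n^2$ bits are due, and each corresponding value is at most $1/n$ in magnitude. So
\[
\E[\Delta_t\mid\mathcal F_t]=\frac1\lambda\sum_{i=\max\{1,\,j-n^2+1\}}^{j}\Delta_{a,i,j},
\qquad
\E[\Delta_t^2\mid\mathcal F_t]\le\frac1\lambda+\frac{n^2}{\lambda^2}\le\frac2\lambda .
\]
Lemma~\ref{lem:score} then gives
\[
\lambda\,\E\sum_t r(p_t,a_t,y_t)\le N-\E\sum_a\Gamma_a,
\qquad
\Gamma_a=\sum_{i=1}^{N_a}\ \sum_{j=i}^{\min\{i+n^2-1,\,N_a\}}\Delta_{a,i,j}\,\rho_{a,j}.
\]
Let $\tau=\sign(Z_a)$. Apply \eqref{eq:ogd} with $\eta=n^{-2}$ and $x^*=\tau/n$. It shows that each inner sum is at least $(\tau/n)\sum_j\rho_{a,j}-1$, with $j$ running over the same range. Visit $j$ occurs in $\min\{j,n^2\}$ of these ranges, so
\[
\Gamma_a\ge\frac\tau n\sum_{j=1}^{N_a}\min\{j,n^2\}\rho_{a,j}-N_a\ge n|Z_a|-n^3-N_a .
\]
Using $(k+1)n^3\le N$ and \eqref{eq:round}, we obtain $\lambda\E\Reg\le L^2/8+3-n\kappa$.

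\paragraph{Calibration}
We have $p_t=a_t$ unless a probe fires, which happens with probability at most $n^2/\lambda\le n^{-2}$. Hence $\E\Cal\le\kappa+2/n^2$. Together with the regret bound, this gives $\E[n\Cal+\lambda\Reg]\le L^2/8+4$.

\paragraph{Memory}
A probe stores its grid point, the number of visits until it fires, and its current value. The value is a multiple of $1/(kn^2)$ in $[-1/n,1/n]$. Since $\lambda>n^4$, a probe takes $O(\log\lambda)$ bits.

The probes present in round $t$ correspond to bits that were not due before round $t$. At most $n^4$ such triples per grid point have reached their launch visit. So, conditional on $\mathcal F_t$, the number of probes present is binomial with mean at most
\[
\frac{(k+1)n^4}\lambda\le\mu:=\frac{3n^4}{\sqrt\lambda}\le3n^2 .
\]
It is at least $K$ with probability at most $\mu^K/K!$. Put $Q=N(n+H)$, so that $\log Q=O(\log n+\log H)$. We choose the cap $K$ to make this probability at most $1/Q$.
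\begin{itemize}
\item If $\lambda\ge(3n^4)^4$, then $\mu\le\lambda^{-1/4}$. Take $K=\lceil4\log Q/\log\lambda\rceil$. The probes use $O(\log Q)$ bits.
\item Otherwise $\log\lambda=O(\log n)$. Take $K=18n^2+\lceil\log_2Q\rceil$, so that $\mu^K/K!\le(e\mu/K)^K\le2^{-K}$. The probes use $O((n^2+\log H)\log n)$ bits.
\end{itemize}
If the number of probes ever reaches $K$, the capped forecaster erases them and predicts $a_t$ for the rest of the block. With the same randomness, the capped and uncapped runs agree except with probability $N/Q=1/(n+H)$. Their values of $n\Cal+\lambda\Reg$ always differ by at most $n+2LH$. The cap therefore raises the expectation by at most $2L$. \qed

\end{document}
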